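\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}

\title{The instance complexity of multi-distribution learning\\ and zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

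\begin{document}
\maketitle

\begin{abstract}
In multi-distribution learning, a learner samples on demand from $k$ distributions and looks for a classifier whose largest loss is within $\eps$ of the optimum. For VC dimension $d$, the worst-case sample complexity is $\wt{\Theta}((d+k)\eps^{-2})$. We determine the cost of the $k$ distributions instance by instance. Our algorithm uses $\wt{O}((d+k_\eps)\eps^{-2})$ samples, where $k_\eps\in[1,k]$ is the exponential of the largest R\'enyi entropy of order $2/3$ among the nearly hardest mixtures of the distributions. Conversely, every learner needs $\Omega(k_\eps\eps^{-2})$ samples on every nondegenerate instance.

The same method determines, for every zero-sum matrix game and up to logarithmic factors, the number of noisy payoff queries needed to find an approximate Nash equilibrium. It equals the cost of verifying the approximate equilibrium that is cheapest to verify.
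\end{abstract}

\section{Introduction}
\label{sec:intro}

Multi-distribution learning asks for one classifier that serves several populations at once. The learner knows a hypothesis class $\mH$ of VC dimension $d$ and draws samples adaptively from distributions $\D_1,\ldots,\D_k$ over $\X\times\{0,1\}$. Writing $\ell_i(f)$ for the error probability of $f$ on $\D_i$, it must return a mixture of hypotheses $f\in\Delta(\mH)$ with
\begin{align}
\max_{i\in[k]}\ell_i(f)\le \OPT+\eps, \quad\text{where}\quad \OPT:=\inf_{g\in\Delta(\mH)}\max_{i\in[k]}\ell_i(g). \label{eq:goal}
\end{align}
In particular, $f$ competes with every single hypothesis in $\mH$. This model \cite{HJZ22} underlies collaborative learning \cite{BHPQ17}, min-max fairness in federated learning \cite{MSS19} and group distributionally robust optimization \cite{SKHL20}.

The worst case is well understood. Answering a question of \cite{AHZ23}, Peng \cite{Pen24} and Zhang, Zhan, Chen, Du and Lee \cite{ZZCDL24} showed that $(d+k)/\eps^2$ samples suffice, up to sub-polynomial and polylogarithmic factors respectively. This matches the lower bound of \cite{HJZ22}. The term $k/\eps^2$, however, treats every distribution as critical, while the purpose of on-demand sampling is to spend samples only where they are needed. Which distributions are critical depends on the unknown solution. So how many samples does a \emph{given} instance need, and can one algorithm match this number on all instances?

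A natural guess comes from verification. If we are handed a classifier $f$, confirming that $\ell_i(f)<\OPT+\eps$ takes a number of samples inversely proportional to the squared slack. The cheapest verification therefore costs about
\begin{align}
\sC_\eps:=\inf\Big\{\sum_{i\in[k]}\frac{1}{(\OPT+\eps-\ell_i(f))^2}\ :\ f\in\Delta(\mH),\ \max_i\ell_i(f)<\OPT+\eps\Big\}. \label{eq:C}
\end{align}
By duality (Lemma \ref{lem:C}), $\sC_\eps$ is within a factor of $4$ of $k_\eps/\eps^2$, where
\[
k_\eps:=\max\Big\{\Big(\sum_{i\in[k]}w_i^{2/3}\Big)^3\ :\ w\in\Delta_k,\ \inf_{h\in\mH}\sum_{i\in[k]}w_i\ell_i(h)\ge\OPT-\eps\Big\}\in[1,k].
\]
We call $k_\eps$ the \emph{effective number of distributions}. Its logarithm is the largest R\'enyi entropy of order $2/3$ of a mixture that is nearly as hard as the whole problem.

\begin{theorem}[Multi-distribution learning]
\label{thm:mdl}
There is an algorithm, given only $\mH,k,\eps,\delta$, that with probability at least $1-\delta$ draws
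\[
O\Big(\frac{d+k_\eps}{\eps^2}\cdot\log^3\frac{dk}{\eps\delta}\Big)
\]
samples and outputs $f\in\Delta(\mH)$ and a number $u$ with $\max_i\ell_i(f)\le u\le\OPT+\eps$.
\end{theorem}

Thus \emph{multi-distribution learning costs no more than one PAC learning problem plus the verification of one solution}. For example, suppose that some optimal classifier has slack $\lambda$ on all but $s$ distributions. The bound is then $\wt O((d+s)/\eps^2+k/\lambda^2)$, with no assumption on any other classifier. For constant $d,s,\lambda$ and $k=\eps^{-2}$, this is the square root of the worst-case bound.

The term $k_\eps/\eps^2$ is necessary instance by instance, even for a learner tailored to the instance. For $c\in(0,1/2)$, call an instance \emph{$c$-nondegenerate} if
\begin{itemize}
\item[(i)] labels are noisy: $\Pr_{\D_i}[y=1\mid x]\in[c,1-c]$ almost surely, for every $i$;
\item[(ii)] the optimum beats random guessing: $\OPT\le 1/2-c$;
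\item[(iii)] the distributions conflict: for every $i$, some $h_i\in\mH$ has $\ell_i(h_i)\le\OPT-c$.
\end{itemize}
Some such condition is needed, since a class with one hypothesis requires no samples.

\begin{theorem}[Lower bound on every instance]
\label{thm:mdl-lb}
Let $\eps\le c^2/30$. Any learner for $\mH$ that achieves Eq.~\eqref{eq:goal} with probability at least $31/32$ on all instances draws $\Omega(c^5k_\eps/\eps^2)$ samples in expectation on every $c$-nondegenerate instance. Condition (iii) can be dropped if the learner also outputs $u$ as in Theorem \ref{thm:mdl}.
\end{theorem}

The other term, $d/\eps^2$, is the worst-case cost of learning a single distribution, and we do not claim that it is necessary on every instance. For a finite class it is at most $\log_2|\mH|\cdot k_\eps/\eps^2$.

Multi-distribution learning is a zero-sum game in which one player's actions have to be sampled one at a time. When this is true of both players, our method gives a characterization with no leftover term and no nondegeneracy condition. Let $A\in[0,1]^{m\times k}$ be unknown, with $m+k\ge3$. A query to $(i,j)$ returns an independent unbiased estimate of $A_{ij}$ of variance at most $1$. Rows minimize and columns maximize. A pair $(x,y)\in\Delta_m\times\Delta_k$ is an \emph{$\eps$-equilibrium} if
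\[
\gap(x,y):=\max_j(A^\top x)_j-\min_i(Ay)_i\le\eps .
\]
The \emph{deficits} of column $j$ and of row $i$ are $\phi_j(x):=\max_{j'}(A^\top x)_{j'}-(A^\top x)_j$ and $\psi_i(y):=(Ay)_i-\min_{i'}(Ay)_{i'}$. With $j^*$ and $i^*$ denoting best responses to $x$ and $y$, define
\[
\sH_\eps(x,y):=\sum_{j\ne j^*}\frac1{(\eps+\phi_j(x))^2}+\sum_{i\ne i^*}\frac1{(\eps+\psi_i(y))^2},
\qquad \sH_\eps(A):=\min_{\gap(x,y)\le\eps}\sH_\eps(x,y).
\]
Each sum is the classical complexity of finding an $\eps$-best arm \cite{EMM06,MT04} when the opponent's strategy is fixed.

\begin{theorem}[Zero-sum games]
\label{thm:game}
Let $\eps\in(0,1/2]$ and $\delta\in(0,1/32]$. For $A\in[0,1]^{m\times k}$ write $\sH=\sH_\eps(A)$.
\begin{itemize}
\item[(a)] There is an algorithm that, for every such $A$, returns an $\eps$-equilibrium with probability at least $1-\delta$ and makes $O\big(\sH\log(2+\sH)\log((2+\sH)/\delta)\big)$ queries in expectation.
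\item[(b)] Let the noise be standard Gaussian. Any algorithm that returns an $\eps$-equilibrium with probability at least $1-\delta$ on all matrices in $[-5,5]^{m\times k}$ makes $\Omega(\sH\log(1/\delta))$ queries in expectation on every $A\in[0,1]^{m\times k}$.
\end{itemize}
\end{theorem}

After rescaling, the algorithm in (a) is among those covered by (b). Hence, up to logarithmic factors, \emph{solving a noisy zero-sum game is as hard as the two bandit problems that the players face at its easiest approximate equilibrium}. To our knowledge, tight non-asymptotic instance bounds were previously available only for games with two columns \cite{MJR23} or with a pure equilibrium \cite{MBJR24}.

\subsection{Technical overview: Finding the right accuracies by recursion}

\paragraph{The obstacle} We would like to estimate losses on $\D_i$ to an accuracy comparable to the slack of $\D_i$ at a good solution. The slacks depend on the solution, and finding the solution requires the estimates. Eliminating distributions, as one eliminates bandit arms, is unsafe: a distribution that is easy for the current classifier can be the hardest one for the next. The usual bandit dynamics also fall short. An adversary that has to play a distribution in order to observe it puts average weight about $k/T$ on irrelevant distributions in $T$ rounds. This calls for $T\gtrsim k/\eps$, while our target can be as small as $k+1/\eps^2$.

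\paragraph{Certificates with slack} We maintain a \emph{certificate}: a classifier $f$, a level $u$ and \emph{widths} $\gamma_1,\ldots,\gamma_k$ such that $\ell_i(f)+\gamma_i\le u$ for all $i$. The widths satisfy $\sum_i\gamma_i^{-2}\le N$ for a budget $N$, so we can afford accuracy $\gamma_i/16$ on $\D_i$.

Let $f^\circ$ be the unknown classifier that is cheapest to verify. We cannot see its slacks at the current accuracy. The key observation concerns the mixture $\frac14f+\frac34f^\circ$. The slack it inherits from $f$ pays for all the estimation error. The slack it inherits from $f^\circ$ is left over and can serve as the next width vector. Its level is four times closer to the target. So optimizing over the classifier and the next widths \emph{together} yields a better certificate within the same budget, and $O(\log(1/\eps))$ stages suffice.

\paragraph{Prescribed accuracies for VC classes} Uniform convergence to accuracy $\gamma_i$ on each $\D_i$ would cost $d\sum_i\gamma_i^{-2}$ samples. However, a hypothesis cannot overfit many distributions at once. If $\D_i$ has $n_i$ training samples and generalization error $e_i$, then $\sum_in_i(e_i^2-\gamma_i^2)_+=\wt O(d)$. We therefore train repeatedly, and double the sample of $\D_i$ whenever its accumulated overfitting reaches $1$. Each round costs $\wt O(d)$ samples on average, and each distribution is doubled only logarithmically often. After $\wt O(\eps^{-2})$ rounds, the average error is $O(\gamma_i)$ on every $\D_i$.

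\paragraph{Zero-sum games} Here both players keep widths. Within a stage, each runs a no-regret algorithm that observes an action at a rate set by its current width and receives the next widths as a bonus. This gives $\wt O(\sH+\eps^{-2})$ queries. If $\sH\ll\eps^{-2}$, all approximate equilibria are nearly pure. We then magnify the game around one entry, which removes the extra term.

\paragraph{Lower bounds} If a learner takes $M_i$ samples from $\D_i$, it cannot notice a shift of about $M_i^{-1/2}$ in the losses on $\D_i$. Its output must therefore have that much slack on $\D_i$ with constant probability. These events differ from one $i$ to another. Slack is affine, though, so the \emph{expected} output has all these slacks at once and witnesses Eq.~\eqref{eq:C}.

\subsection{Related work}

Work following \cite{Pen24,ZZCDL24} has studied derandomization \cite{LMZ24}, rounds of adaptivity \cite{HMQ25}, label complexity \cite{ZZ25} and bounded label noise \cite{HSJ26}. Two papers go beyond the worst case in a direction close to ours. Hanashiro and Jaillet \cite{HJ23} give distribution-dependent rates in terms of suboptimality gaps. Nguyen, Mehta and Guzm\'an \cite{NMG25} replace $k$ by a sparsity level in the leading term for convex losses. They assume that at \emph{every} hypothesis a few groups have a larger risk than all the others. Theorem \ref{thm:mdl} needs slack at only one classifier and has a matching lower bound on individual instances.

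For noisy games, pure equilibria are treated in \cite{ZLZ17,MBJR24} and games with two columns in \cite{MJR23}. Ito, Luo, Tsuchiya and Wu \cite{ILTW25} prove instance-dependent regret bounds for general games. As in their work, we bound the weight on bad actions by the duality gap. General methods for pure exploration, such as \cite{DK19}, are optimal in the limit $\delta\to0$. At a fixed confidence, the cost of verification is not attainable for pure exploration problems in general \cite{CGLQW17}.

Using a coarse solution to make the next level cheaper is the recursive width reduction of \cite{Pen24}. There the width is one number and the recursion multiplies the cost at each level. Here it is a vector, optimized along with the classifier, and the costs of the levels add. Our sampler combines doubling in the style of Clarkson \cite{Cla95}, the reuse of training samples \cite{ZZCDL24}, and the reuse of a holdout set until it first reports a failure \cite{DFHPRR15,NB18}. Our online learner is the multi-rate algorithm of \cite{GSE14} with Catoni's quadratic factor \cite{Cat12}. Decoupling observation from play goes back to \cite{AMS12}, and the exponent $2/3$ appears in that setting in \cite{RS20}.

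\section{Preliminary}
\label{sec:pre}

We write $\Delta_n$ for the probability simplex on $[n]$, $\Delta(\mH)$ for the finitely supported distributions over $\mH$, and $z_+=\max\{z,0\}$. The population loss $\ell_i(h)=\Pr_{(x,y)\sim\D_i}[h(x)\ne y]$ and the empirical loss $\hat\ell_S(h)$ on a sample $S$ extend linearly to $\Delta(\mH)$. All learners halt almost surely and output an element of $\Delta(\mH)$. We assume $d\ge1$, $\eps,\delta\in(0,1/2]$, and the usual measurability conditions on $\mH$.

\begin{lemma}[Sauer--Shelah \cite{Sau72,She72}]
\label{lem:ss}
A class of VC dimension $d$ induces at most $(n+1)^d$ labelings of any $n$ points.
\end{lemma}

The next statement is Lemma 1 of \cite{KCG16}, combined with the bound $p\ln(1/q)-\ln2$ on the relative entropy between coins of bias $p$ and $q$.

\begin{lemma}[Change of measure]
\label{lem:com}
Consider two instances in which source $a$ has mutually absolutely continuous laws $\nu_a$ and $\nu_a'$. Suppose an adaptive algorithm halts almost surely, and on the first instance takes $M_a$ samples from source $a$ in expectation. If an event determined by the run has probabilities $p$ and $p'$ on the two instances, then
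$
p\ln(1/p')\le\sum_aM_a\KL(\nu_a\|\nu'_a)+\ln2 .
$
\end{lemma}

\begin{lemma}[Properties of $\sC_\eps$]
\label{lem:C}
For $\eps,\lambda\in(0,1]$,
\[
k/4\le\sC_\eps\le k/\eps^2,\qquad \sC_{\lambda\eps}\le\lambda^{-2}\sC_\eps,\qquad \eps^2\sC_\eps\le k_\eps\le4\eps^2\sC_\eps .
\]
\end{lemma}
\begin{proof}
Let $K$ be the closure of $\{(\ell_i(f))_{i\in[k]}:f\in\Delta(\mH)\}$, a compact convex set. The infimum in Eq.~\eqref{eq:C} is attained at some $a\in K$; let $s_i=\OPT+\eps-a_i\in(0,2]$. Let $a^*\in K$ have $\max_ia^*_i=\OPT$. The first claim follows from $s_i\le2$ and from the candidate $a^*$. The second follows from the candidate $\lambda a+(1-\lambda)a^*$, whose slacks at level $\OPT+\lambda\eps$ are at least $\lambda s_i$.

For the third claim, H\"older's inequality gives, for every $w\in\Delta_k$,
\[
\Big(\sum_iw_i^{2/3}\Big)^3\le\langle w,s\rangle^2\sum_is_i^{-2}=\langle w,s\rangle^2\,\sC_\eps,
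\]
with equality when $w_i\propto s_i^{-3}$. If $w$ is feasible in the definition of $k_\eps$, then $\langle w,s\rangle\le2\eps$. Hence $k_\eps\le4\eps^2\sC_\eps$.

Conversely, take $w_i\propto s_i^{-3}$ and $b=\langle w,s\rangle$. By first-order optimality, $a$ minimizes $\langle w,\cdot\rangle$ over $K$. The minimum is $\OPT+\eps-b$, so $b\ge\eps$. The minimax theorem gives $w^*\in\Delta_k$ with $\min_K\langle w^*,\cdot\rangle=\OPT$. Then $w'=(\eps/b)w+(1-\eps/b)w^*$ is feasible for $k_\eps$, and $(\sum_i(w_i')^{2/3})^3\ge(\eps/b)^2b^2\sC_\eps=\eps^2\sC_\eps$.
\end{proof}

\section{The boosting framework}
\label{sec:boost}

Fix a budget $N\ge k+d/\eps^2$. The affordable widths form the compact convex set
\[
\mS_N:=\Big\{\gamma\in[\eps/16,1]^k:\sum_{i\in[k]}\gamma_i^{-2}\le N\Big\}.
\]

\begin{definition}[Certificate]
A certificate is a triple $(f,\gamma,u)\in\Delta(\mH)\times\mS_N\times\R$ such that $\ell_i(f)+\gamma_i\le u$ for all $i\in[k]$.
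\end{definition}

\textsc{Boost} (Algorithm \ref{algo:boost}) turns a certificate into a better one. It obtains all its data through \textsc{Sampler} (Algorithm \ref{algo:sampler}).

\vspace{2mm}
{\bf\noindent Train\ \ } \textsc{Sampler} receives tolerances $\tau\in[\tau_0,1]^k$, where $\tau_0=\eps/256$, and a \emph{rule}. A rule is any deterministic map from $k$ training sets to $\Delta(\mH)$. The rule is called once per round for $T$ rounds, where
\[
\Lambda=\lceil C_0\ln(dk/\eps\delta)\rceil,\qquad T=\lceil2\Lambda/\tau_0^2\rceil,
\]
and $C_0$ is a sufficiently large absolute constant.

\vspace{2mm}
{\bf\noindent Validate and double\ \ } Each distribution has a training set $S_i$, a validation set $V_i$ of the same size, and a counter of overfitting. When the counter reaches $1$, the validation set joins the training set and is replaced. The rule never sees a current validation set.

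\begin{algorithm}[!htbp]
\caption{$\textsc{Boost}(f,\gamma,u)$}
\label{algo:boost}
\begin{algorithmic}[1]
\State Let the rule minimize $\max_i\{\hat\ell_{S_i}(f')+\gamma_i'+\frac3{16}\gamma_i\}$ over $(f',\gamma')\in\Delta(\mH)\times\mS_N$
\State Run $\textsc{Sampler}(\text{rule},\gamma/16)$; let $(f_t,\gamma^{t})$ be the minimizer and $u_t$ the minimum in round $t$
\State \Return $(\bar f,\bar\gamma,\bar u)=\frac1T\sum_{t\in[T]}(f_t,\gamma^t,u_t)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{$\textsc{Sampler}(\text{rule},\tau)$}
\label{algo:sampler}
\begin{algorithmic}[1]
\State For each $i$, set $n_i\leftarrow\lceil4\Lambda/\tau_i^2\rceil$ and $q_i\leftarrow0$, and draw $S_i,V_i$ of size $n_i$ from $\D_i$
\For{$t=1,\ldots,T$}
\State $f_t\leftarrow\text{rule}(S_1,\ldots,S_k)$
\For{$i=1,\ldots,k$}
\State $e_{t,i}\leftarrow\hat\ell_{V_i}(f_t)-\hat\ell_{S_i}(f_t)$ and $q_i\leftarrow q_i+(e_{t,i}^2-\tau_i^2)_+$
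\If{$q_i\ge1$} \Comment{abort if this is the $\Lambda$-th doubling of $i$}
\State Append $V_i$ to $S_i$, set $n_i\leftarrow2n_i$ and $q_i\leftarrow0$, and draw a new $V_i$ of size $n_i$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The minimum in \textsc{Boost} is attained, because the empirical loss vectors of $\Delta(\mH)$ form a polytope. Ties are broken in a fixed way.

\subsection{Analysis}

The main result of this section is the following.

\begin{lemma}[Boosting framework]
\label{lem:boost}
Let $(f,\gamma,u)$ be a certificate. With probability at least $1-\delta$, \textsc{Boost} draws $O(N\Lambda^2)$ samples and returns a certificate $(\bar f,\bar\gamma,\bar u)$, which for $N\ge256\,\sC_\eps$ satisfies
\[
\bar u\le\tfrac14u+\tfrac34(\OPT+\eps/4).
\]
\end{lemma}

View the samples of $\D_i$ as an infinite i.i.d.\ sequence, and let $n_i^0$ be the initial value of $n_i$. We say that $i$ is at \emph{level} $j\in\{0,\ldots,\Lambda-1\}$ after $j$ doublings. Then $n_i=2^jn_i^0$, the set $S_i$ consists of the first $n_i$ samples of the sequence, and $V_i$ consists of the next $n_i$.

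We first bound the total overfitting of a classifier.

\begin{lemma}[Total overfitting]
\label{lem:overfit}
With probability at least $1-\delta/2$, for every assignment of levels and every $g\in\Delta(\mH)$,
\[
\sum_{i\in[k]}n_i\big(e_i(g)^2-\tau_i^2\big)_+\le8d\Lambda,\qquad\text{where } e_i(g)=\hat\ell_{V_i}(g)-\hat\ell_{S_i}(g).
\]
\end{lemma}
\begin{proof}
The left side is convex in $g$, so it suffices to consider $h\in\mH$. Since $n_i\tau_i^2\ge4\Lambda$, a violation yields a nonempty $I\subseteq[k]$, levels for the members of $I$, and $h\in\mH$ with
\begin{align}
\sum_{i\in I}n_ie_i(h)^2>4\Lambda|I|+8d\Lambda. \label{eq:violate}
\end{align}
Fix $I$ and its levels. For each $i\in I$, pair the points of $S_i$ with those of $V_i$, and swap each pair independently with probability $1/2$. This preserves the law of the samples. Condition on the samples before swapping. They number at most $2^\Lambda\cdot5k\Lambda/\tau_0^2\le e^\Lambda-1$, so by Lemma \ref{lem:ss} we need to consider at most $e^{d\Lambda}$ hypotheses.

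For a fixed $h$, the variables $X_i=\sqrt{n_i}\,e_i(h)$ are independent. Each is a Rademacher sum whose squared coefficients add up to at most $1$. Hence, with $Z$ a standard Gaussian,
\[
\E e^{X_i^2/4}=\E e^{ZX_i/\sqrt2}\le\E e^{Z^2/4}=\sqrt2 .
\]
By Markov's inequality, Eq.~\eqref{eq:violate} holds for some $h$ with probability at most $e^{d\Lambda}\cdot2^{|I|/2}e^{-\Lambda|I|-2d\Lambda}$. There are at most $(k\Lambda)^s$ choices of $I$ and its levels with $|I|=s$. The total failure probability is at most $e^{-d\Lambda}\sum_{s\ge1}(\sqrt2k\Lambda e^{-\Lambda})^s\le\delta/2$.
\end{proof}

We write $\hat\ell_{t,i}$ for the empirical loss on the set $S_i$ that is passed to the rule in round $t$.

\begin{lemma}[Guarantee of \textsc{Sampler}]
\label{lem:sampler}
Fix a rule and a classifier $g\in\Delta(\mH)$. With probability at least $1-\delta$, \textsc{Sampler} does not abort, draws $O(\Lambda\sum_i\tau_i^{-2}+d\Lambda^2/\eps^2)$ samples, and for every $i\in[k]$:
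\begin{itemize}
\item[(a)] $\hat\ell_{t,i}(g)\le\ell_i(g)+\tau_i$ for all $t\in[T]$;
\item[(b)] $\frac1T\sum_t\ell_i(f_t)\le\frac1T\sum_t\hat\ell_{t,i}(f_t)+3\tau_i$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that reusing the validation sets is safe. Fix $i$ and a level $j$. Consider a modified run in which $i$ is never doubled after it reaches level $j$. The classifiers of this run depend only on the other sequences and on the first $2^jn_i^0$ samples of $\D_i$. They are therefore independent of the level-$j$ validation set of $i$. By Hoeffding's inequality, this set estimates the loss of any one of them to within $\tau_i$, except with probability $2e^{-8\Lambda}$. The true run produces the same classifiers up to and including the last round in which it uses this validation set.

The same Hoeffding bound applies to $g$ and the level-$j$ training set. Take a union bound over all $i$, $j$ and $t$. Except with probability $2k\Lambda(T+1)e^{-8\Lambda}\le\delta/2$, claim (a) holds and
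\begin{align}
\ell_i(f_t)\le\hat\ell_{t,i}(f_t)+e_{t,i}+\tau_i\qquad\text{for all }t,i. \label{eq:holdout}
\end{align}
Assume this event and the event of Lemma \ref{lem:overfit}.

Next we count samples. Charge $n_i(e_{t,i}^2-\tau_i^2)_+$ to distribution $i$ in round $t$. A doubling from size $n$ adds $n$ to $n_i$, and it happens only after at least $n$ has been charged at that size. Each round charges at most $8d\Lambda$ in total, so $\sum_i(n_i-n_i^0)\le8d\Lambda T$ throughout. As $8d\Lambda T<2^\Lambda-1$, no distribution is doubled $\Lambda$ times. The number of samples is $2\sum_in_i$, which is as claimed.

Finally, the counter of $i$ gains less than $2$ at each of at most $\Lambda$ levels. Therefore
\[
\frac1T\sum_te_{t,i}^2\le\tau_i^2+\frac{2\Lambda}T\le2\tau_i^2 .
\]
By Cauchy--Schwarz, $\frac1T\sum_te_{t,i}\le\sqrt2\,\tau_i$. Together with Eq.~\eqref{eq:holdout}, this gives (b).
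\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:boost}]
By Lemma \ref{lem:C}, there is $f^\circ\in\Delta(\mH)$ whose slacks $s_i=\OPT+\eps/8-\ell_i(f^\circ)$ are positive and satisfy $\sum_is_i^{-2}\le2\sC_{\eps/8}\le128\,\sC_\eps$. We apply Lemma \ref{lem:sampler} with $\tau=\gamma/16$ and $g=\frac14f+\frac34f^\circ$. The sample bound follows from $\gamma\in\mS_N$ and $N\ge d/\eps^2$.

The output is a certificate. Indeed, $\bar\gamma\in\mS_N$ by convexity, and claim (b) gives
\[
\ell_i(\bar f)+\bar\gamma_i\le\frac1T\sum_t\Big(\hat\ell_{t,i}(f_t)+\gamma^t_i+\frac3{16}\gamma_i\Big)\le\bar u .
\]

Now let $N\ge256\,\sC_\eps$ and put $\gamma_i^\circ=\frac34(s_i+\eps/8)$. Then $\gamma_i^\circ\in[\eps/16,1]$ and $\sum_i(\gamma_i^\circ)^{-2}\le\frac{16}9\cdot128\,\sC_\eps\le N$. So $(g,\gamma^\circ)$ is feasible for the rule. For all $t$ and $i$,
\begin{align*}
\hat\ell_{t,i}(g)+\gamma_i^\circ+\tfrac3{16}\gamma_i
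&\le\ell_i(g)+\gamma_i^\circ+\tfrac14\gamma_i\\
&=\tfrac14\big(\ell_i(f)+\gamma_i\big)+\tfrac34\big(\ell_i(f^\circ)+s_i+\eps/8\big)\\
&\le\tfrac14u+\tfrac34(\OPT+\eps/4).
\end{align*}
The first step is claim (a), and the last uses that $(f,\gamma,u)$ is a certificate. The right side therefore bounds every $u_t$, and hence $\bar u$.
\end{proof}

\section{Final algorithm}
\label{sec:final}

The algorithm knows neither $\sC_\eps$ nor $\OPT$, so it needs a way to tell when its budget is large enough. A certificate also lets us estimate $\OPT$ from below.

\begin{lemma}[Stopping test]
\label{lem:test}
Given a certificate $(f,\gamma,u)$, with probability at least $1-\delta$ one can compute from $O(N\Lambda^2)$ samples a number $l$ such that
\[
l\le\OPT+\eps/4\qquad\text{and}\qquad u-l\le\tfrac54(u-\OPT).
\]
\end{lemma}
\begin{proof}
Run \textsc{Sampler} with tolerances $\gamma/16$ and the rule that minimizes $\max_i\{\hat\ell_{S_i}(f')-\gamma_i/16\}$ over $f'\in\Delta(\mH)$. Let $l$ be the average of the $T$ minima, and let $\bar f$ be the average of the minimizers. Apply Lemma \ref{lem:sampler} to a fixed $g$ with $\max_i\ell_i(g)\le\OPT+\eps/4$. Claim (a) gives $l\le\OPT+\eps/4$. Claim (b) gives $\ell_i(\bar f)\le l+\gamma_i/4$, so for every $i$,
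\[
\ell_i\big(\tfrac45\bar f+\tfrac15f\big)\le\tfrac45l+\tfrac15\big(\gamma_i+\ell_i(f)\big)\le\tfrac45l+\tfrac15u .
\]
Hence $\OPT\le\frac45l+\frac15u$, which rearranges to the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mdl}]
Let $R=\lceil\log_4(8/\eps)\rceil$. In iteration $r=0,1,2,\ldots$, the algorithm sets $N=2^r(k+d/\eps^2)$ and does the following.
\begin{enumerate}
\item Start from the certificate $(h,(1,\ldots,1),2)$ for an arbitrary $h\in\mH$, and apply \textsc{Boost} $R$ times to get $(f,\gamma,u)$.
\item Compute $l$ by Lemma \ref{lem:test}. If $u-l\le3\eps/4$, output $(f,u)$.
\end{enumerate}
Each call uses fresh samples and confidence parameter $\delta/(2^{r+1}(R+1))$. If a call aborts, the algorithm moves to the next iteration. With probability at least $1-\delta$, the guarantees of all calls hold, and we assume this.

Any output satisfies $\max_i\ell_i(f)\le u\le l+3\eps/4\le\OPT+\eps$. Once $N\ge256\,\sC_\eps$, Lemma \ref{lem:boost} gives $u\le\OPT+\eps/4+2\cdot4^{-R}\le\OPT+\eps/2$. Then $u-l\le5\eps/8$ and the algorithm stops.

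By Lemma \ref{lem:C}, the last iteration has $2^r=O(\eps^{-2})$ and $N=O(d/\eps^2+\sC_\eps)=O((d+k_\eps)/\eps^2)$. So $\Lambda=O(\log(dk/\eps\delta))$ in every call. The budgets grow geometrically, and the total number of samples is $O(RN\Lambda^2)$.
\end{proof}

\section{Zero-sum games}
\label{sec:game}

We now prove Theorem \ref{thm:game}(a). A \emph{game certificate} is a tuple $(x,y,\beta,\gamma,u)$, with $\beta\in\R_{\ge0}^m$ and $\gamma\in\R_{\ge0}^k$, such that
\begin{align}
(A^\top x)_j+\gamma_j-(Ay)_i+\beta_i\le u\qquad\text{for all }i,j. \label{eq:gcert}
\end{align}
It implies $\gap(x,y)\le u$. Averaging Eq.~\eqref{eq:gcert} over $i\sim x'$ and $j\sim y'$ shows that, for every pair $(x',y')$,
\begin{align}
\langle x',\beta\rangle+\langle y',\gamma\rangle\le u+x'^\top Ay-x^\top Ay'\le u+\gap(x',y'). \label{eq:cross}
\end{align}
For any pair $(x,y)$, the tuple $(x,y,\psi(y),\phi(x),\gap(x,y))$ satisfies Eq.~\eqref{eq:gcert} with equality. Hence
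\begin{align}
\langle x',\psi(y)\rangle+\langle y',\phi(x)\rangle&\le\gap(x,y)+\gap(x',y'),\label{eq:cross2}\\
\langle x,\psi(y)\rangle+\langle y,\phi(x)\rangle&=\gap(x,y). \label{eq:gapid}
\end{align}

\subsection{Regret with unequal accuracies}

Consider online learning with $n$ actions. In round $t$, the strategy $y_t\in\Delta_n$ and a bounded gain vector $g_t\in\R^n$ are determined by the past. Let $\rho_{t,j}=g_{t,j}-\langle y_t,g_t\rangle$. The learner observes estimates $\hat\rho_{t,j}$ which, conditioned on the past, have mean $\rho_{t,j}$ and second moment at most a known $\sigma_j^2$. Given $T$ and $\Lambda>0$, it sets $\eta_j=\sqrt{\Lambda/T}/\sigma_j$ and $W_{1,j}=1$, and uses
\[
y_{t,j}\propto\eta_jW_{t,j},\qquad W_{t+1,j}=W_{t,j}\big(1+\eta_j\hat\rho_{t,j}+\tfrac12\eta_j^2\hat\rho_{t,j}^2\big).
\]

\begin{lemma}[Regret guarantee]
\label{lem:regret}
With probability at least $1-2ne^{-\Lambda}$, every $j\in[n]$ satisfies $\frac1T\sum_{t\in[T]}\rho_{t,j}\le3\sigma_j\sqrt{\Lambda/T}$.
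\end{lemma}
\begin{proof}
The weights are positive, and $\sum_j\eta_jW_{t,j}\rho_{t,j}=0$ by the choice of $y_t$. So the expected total weight grows by a factor of at most $1+\Lambda/(2T)$ per round, and ends at most at $ne^{\Lambda/2}$. By Markov's inequality, all $W_{T+1,j}$ are at most $e^{3\Lambda/2}$, except with probability $ne^{-\Lambda}$.

For real $z$ we have $(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4\ge1$. Hence the conditional expectation of $W_{t,j}/W_{t+1,j}$ is at most $\exp(-\eta_j\rho_{t,j}+\Lambda/(2T))$. It follows that
\[
\E\Big[W_{T+1,j}^{-1}\exp\Big(\eta_j\sum_t\rho_{t,j}-\Lambda/2\Big)\Big]\le1 .
\]
Except with probability $ne^{-\Lambda}$, the quantity in brackets is at most $e^\Lambda$ for all $j$. The two bounds together give $\eta_j\sum_t\rho_{t,j}\le3\Lambda$.
\end{proof}

\subsection{Boosting for both players}

\begin{lemma}[Guarantee of \textsc{Solve}]
\label{lem:solve}
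Let $\alpha\in(0,1]$, $N\ge m+k$ and $R=\lceil\log_6(5/\alpha)\rceil$. There is a procedure $\textsc{Solve}(A,\alpha,N)$ that makes $O(NR\log((m+k)R/\delta))$ queries and either returns a pair or fails. With probability at least $1-\delta$:
\begin{itemize}
\item \textbf{Soundness.} If it returns a pair, the pair is an $\alpha$-equilibrium.
\item \textbf{Completeness.} It does not fail if some $5\alpha$-equilibrium $(x^\circ,y^\circ)$ satisfies\\ $N\ge2^{10}(\sH_\alpha(x^\circ,y^\circ)+\alpha^{-2})$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mW_n=\{\gamma\in(0,1]^n:\sum_j\gamma_j^{-2}\le N\}$, a compact convex set. The procedure keeps a game certificate with $\beta\in\mW_m$ and $\gamma\in\mW_k$. It starts with an arbitrary pair, all widths equal to $1$, and $u=3$. After $R$ stages it returns the current pair if $u\le\alpha$, and fails otherwise.

\vspace{2mm}
{\bf\noindent One stage\ \ } Let $\Lambda=\ln(2(m+k)R/\delta)$ and $T=\lceil96^2N\Lambda\rceil$. Each player runs a fresh copy of the learner above. Given their strategies $x_t$ and $y_t$, let $\beta^t$ minimize $\langle x_t,\cdot\rangle$ over $\mW_m$ and let $\gamma^t$ minimize $\langle y_t,\cdot\rangle$ over $\mW_k$. Define the bonuses
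\[
a_t=\beta^t+\beta/8,\qquad b_t=\gamma^t+\gamma/8 .
\]
The row player's gain is $-Ay_t+a_t$ and the column player's gain is $A^\top x_t+b_t$.

To estimate them, let $p\in\Delta_m$ and $q\in\Delta_k$ have $p_i\propto\beta_i^{-2}$ and $q_j\propto\gamma_j^{-2}$. Draw $I\sim x_t$, $J\sim y_t$, $I'\sim p$ and $J'\sim q$ independently. Query $(I,J)$, $(I',J)$ and $(I,J')$, obtaining $Z_0$, $Z_1$ and $Z_2$. The estimates
\begin{align*}
\hat\rho^{\,\mathrm{row}}_{t,i}&=-Z_1\one\{I'=i\}/p_i+Z_0+a_{t,i}-\langle x_t,a_t\rangle,\\
\hat\rho^{\,\mathrm{col}}_{t,j}&=Z_2\one\{J'=j\}/q_j-Z_0+b_{t,j}-\langle y_t,b_t\rangle
\end{align*}
are unbiased. Every answer has second moment at most $2$, and $1/q_j\le N\gamma_j^2$. So the conditional $L^2$ norm of $\hat\rho^{\,\mathrm{col}}_{t,j}$ is at most $\sqrt{2/q_j}+\sqrt2+9/8\le4\sqrt N\gamma_j$, which we take as $\sigma_j$. The rows use $4\sqrt N\beta_i$.

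The stage outputs the averages $\bar x,\bar y,\bar\beta,\bar\gamma$ of $x_t,y_t,\beta^t,\gamma^t$, together with the computable level
\[
\bar u=\frac1T\sum_t\big(\langle x_t,a_t\rangle+\langle y_t,b_t\rangle\big).
\]
By convexity, $\bar\beta\in\mW_m$ and $\bar\gamma\in\mW_k$.

\vspace{2mm}
{\bf\noindent Soundness\ \ } With probability at least $1-\delta$, Lemma \ref{lem:regret} holds for both players in all stages. The average regret is then at most $\beta_i/8$ for row $i$ and $\gamma_j/8$ for column $j$. These terms cancel against the bonuses, leaving
\begin{align*}
-(A\bar y)_i+\bar\beta_i&\le\frac1T\sum_t\big(-x_t^\top Ay_t+\langle x_t,a_t\rangle\big),\\
(A^\top\bar x)_j+\bar\gamma_j&\le\frac1T\sum_t\big(x_t^\top Ay_t+\langle y_t,b_t\rangle\big).
\end{align*}
Their sum is Eq.~\eqref{eq:gcert} for the output. Every stage thus yields a game certificate, and in particular $\gap(\bar x,\bar y)\le\bar u$.

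\vspace{2mm}
{\bf\noindent Completeness\ \ } Put $\beta_i^\circ=(\alpha+\psi_i(y^\circ))/32$ and $\gamma_j^\circ=(\alpha+\phi_j(x^\circ))/32$. The assumption on $N$ gives $\beta^\circ\in\mW_m$ and $\gamma^\circ\in\mW_k$. Therefore
\begin{align*}
\bar u&\le\langle\bar x,\beta^\circ\rangle+\langle\bar y,\gamma^\circ\rangle+\tfrac18\big(\langle\bar x,\beta\rangle+\langle\bar y,\gamma\rangle\big)\\
&\le\tfrac1{32}(7\alpha+\bar u)+\tfrac18(u+\bar u).
\end{align*}
The first step uses the optimality of $\beta^t$ and $\gamma^t$. The second uses Eq.~\eqref{eq:cross2}, Eq.~\eqref{eq:cross} and $\gap(\bar x,\bar y)\le\bar u$. Rearranging gives $\bar u\le(7\alpha+4u)/27\le\alpha/3+u/6$. After $R$ stages, the level is at most $2\alpha/5+3\cdot6^{-R}\le\alpha$.
\end{proof}

\subsection{Nearly pure equilibria}

Lemma \ref{lem:solve} with $\alpha=\eps$ needs a budget of order $\sH+\eps^{-2}$. To remove the second term, we magnify the game around one entry. Given $\alpha\in(\eps,1]$ and an entry $(i_0,j_0)$, let $\mu=\eps/(5\alpha)$ and
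\[
B_{ij}=\mu A_{ij}+(1-\mu)(A_{i_0j}+A_{ij_0})+2\alpha\one\{i=i_0\}-2\alpha\one\{j=j_0\}.
\]
The matrix $(B+2)/6$, shifted entrywise, lies in $[0,1]^{m\times k}$. A query to it is simulated by three queries to $A$.

The \emph{image} of a pair $(\tilde x,\tilde y)$ is $(x,y)=(1-\mu)(e_{i_0},e_{j_0})+\mu(\tilde x,\tilde y)$, where $e_{i_0}$ and $e_{j_0}$ are the pure strategies. Up to additive terms that do not depend on $j$ and on $i$ respectively,
\begin{align}
(B^\top\tilde x)_j=(A^\top x)_j-2\alpha\one\{j=j_0\},\qquad (B\tilde y)_i=(Ay)_i+2\alpha\one\{i=i_0\}. \label{eq:zoom}
\end{align}
So each player faces the same payoffs as in $A$, except that $i_0$ and $j_0$ are worse by $2\alpha$. A superscript $B$ marks quantities computed in $B$.

\begin{lemma}[Magnification]
\label{lem:zoom}
If $(\tilde x,\tilde y)$ is an $\alpha$-equilibrium of $B$ with $\tilde x_{i_0},\tilde y_{j_0}\ge1/2$, then its image is an $\eps$-equilibrium of $A$.
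\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:gapid}, $\phi^B_{j_0}(\tilde x)\le2\alpha$. Eq.~\eqref{eq:zoom} then gives $\phi_{j_0}(x)=0$ and $\phi_j(x)\le\phi_j^B(\tilde x)+2\alpha$ for all $j$. Hence
\[
\langle y,\phi(x)\rangle=\mu\langle\tilde y,\phi(x)\rangle\le\mu\big(\langle\tilde y,\phi^B(\tilde x)\rangle+2\alpha\big).
\]
The rows are symmetric. Adding the two bounds and using Eq.~\eqref{eq:gapid} gives $\gap(x,y)\le5\mu\alpha=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:game}(a)]
In iteration $r=0,1,2,\ldots$, set $\alpha=2^{-r}(m+k)^{-1/2}$ and $N=2^{17}\alpha^{-2}$. Each call to \textsc{Solve} uses confidence parameter $\delta/2^{r+2}$.
\begin{itemize}
\item If $\alpha\le\eps$, run $\textsc{Solve}(A,\eps,N)$ and output its pair.
\item If $\alpha>\eps$, run $\textsc{Solve}(A,\alpha,N)$, and let $i_0$ and $j_0$ be the heaviest row and column of its pair. Form $B$ and run $\textsc{Solve}((B+2)/6,\alpha/6,N)$ to get $(\tilde x,\tilde y)$. If $\tilde x_{i_0},\tilde y_{j_0}\ge1/2$, output the image of $(\tilde x,\tilde y)$.
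\end{itemize}
If a call or the last check fails, the algorithm moves to the next iteration. By soundness and Lemma \ref{lem:zoom}, the output is wrong with probability at most $\delta$.

We claim that an iteration with $\alpha\le\sH^{-1/2}/20$ produces an output whenever the guarantees of its calls hold. Let $(x^\circ,y^\circ)$ be an $\eps$-equilibrium attaining $\sH$. If $\alpha\le\eps$, the claim follows from completeness, as $\sH+\eps^{-2}\le2\alpha^{-2}$.

Now let $\alpha>\eps$, and let $j^\circ$ and $i^\circ$ be best responses to $x^\circ$ and $y^\circ$. Every other row and column has deficit at least $\sH^{-1/2}-\eps\ge19\alpha$. The first call does not fail, because $\sH_\alpha(x^\circ,y^\circ)\le\sH\le\alpha^{-2}$. By Eq.~\eqref{eq:cross2}, its pair puts total weight at most $(\eps+\alpha)/(19\alpha)<1/2$ outside $i^\circ$ and $j^\circ$. So $(i_0,j_0)=(i^\circ,j^\circ)$.

By Eq.~\eqref{eq:gapid}, $(x^\circ,y^\circ)$ puts total weight at most $\eps/(19\alpha)\le\mu$ outside $i_0$ and $j_0$. It is therefore the image of a pair $(\tilde x^\circ,\tilde y^\circ)$. By Eq.~\eqref{eq:zoom}, the best responses to this pair in $B$ are still $i_0$ and $j_0$. All other deficits drop by exactly $2\alpha$, and so remain at least $17\alpha$. Consequently,
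\[
\gap^B(\tilde x^\circ,\tilde y^\circ)\le\eps/\mu=5\alpha
\qquad\text{and}\qquad
\sH^B_\alpha(\tilde x^\circ,\tilde y^\circ)\le4\sH\le\alpha^{-2},
\]
where the first bound uses Eq.~\eqref{eq:gapid}. Rescaling by $1/6$ multiplies inverse squares by $36$, and $2^{10}\cdot36\cdot2\alpha^{-2}\le N$. So the second call does not fail. By Eq.~\eqref{eq:cross2} applied in $B$, its pair has total weight at most $6\alpha/(17\alpha)<1/2$ outside $i_0$ and $j_0$. This proves the claim.

Let $r_0$ be the first iteration with $\alpha\le\sH^{-1/2}/20$. Since $\sH\ge(m+k-2)/4$, it has $\alpha^{-2}=O(\sH)$. The iterations up to $r_0$ make $Q=O(\sH\log(2+\sH)\log((2+\sH)/\delta))$ queries in total. Iteration $r_0+s$ makes $O(4^s(s+1)^2Q)$ queries and is reached with probability at most $32^{-s}$. The expected total is $O(Q)$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In both proofs, probabilities refer to the run on the given instance, and we may assume that its expected number of samples is finite.

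\begin{proof}[Proof of Theorem \ref{thm:game}(b)]
Let $v$ be the value of $A$, let $(x,y)$ be the output, and let $\mE$ be the event that it is an $\eps$-equilibrium of $A$. By convexity of the gap, $(\bar x,\bar y)=\E[(x,y)\mid\mE]$ is an $\eps$-equilibrium. The slack $s_j(x)=v+\eps-(A^\top x)_j$ is affine in $x$, is at most $3/2$, and is nonnegative on $\mE$.

Let $M_j$ be the expected number of queries to column $j$, and set
\[
\theta_j=\min\Big\{4,\sqrt{\ln(1/\delta)/(8M_j)}\Big\}.
\]
Add $\theta_j$ to every entry of column $j$, and let $\mE_j$ be the event that the output is an $\eps$-equilibrium of the modified matrix. In Lemma \ref{lem:com}, the sum of divergences is $M_j\theta_j^2/2\le\ln(1/\delta)/16$. So $\mE_j$ fails with probability at most $\frac1{16}+\frac15$. The gap in the modified matrix is at least $(A^\top x)_j+\theta_j-v-\theta_jy_j$. Hence $s_j(x)\ge\theta_j(1-y_j)$ on $\mE_j$.

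The events $\{y_j>1/2\}$ are disjoint. So there is $j_0$ such that $\Pr[y_j\le1/2]\ge1/2$ for all $j\ne j_0$. For such $j$, the event $\mE\cap\mE_j\cap\{y_j\le1/2\}$ has probability at least $\frac12-\frac1{32}-\frac1{16}-\frac15\ge\frac15$, and on it $s_j(x)\ge\theta_j/2$. This shows that $\theta_j\le3$, so the cap in its definition is not active. It also shows that
\[
\theta_j/10\le s_j(\bar x)\le\eps+\phi_j(\bar x),
\]
where the second step uses $v\le\max_{j'}(A^\top\bar x)_{j'}$. The expected number of queries is therefore at least
\[
\sum_{j\ne j_0}M_j\ge\frac{\ln(1/\delta)}{800}\sum_{j\ne j_0}\frac1{(\eps+\phi_j(\bar x))^2}.
\]
The last sum is smallest when $j_0$ is a best response, so it is at least the column part of $\sH_\eps(\bar x,\bar y)$. Subtracting from rows gives the same bound for the row part. Averaging the two yields $\sH\ln(1/\delta)/1600$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mdl-lb}]
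Call an output \emph{correct} for an instance if it meets the learner's specification on that instance, including the bounds on $u$ if $u$ is reported. Let $s_i(f)=\OPT+2\eps-\ell_i(f)$. Let $\D_i^\theta$ be $\D_i$ with the label replaced by a fair coin with probability $\theta\le1/2$. By condition (i) and the $\chi^2$ bound on relative entropy, $\KL(\D_i\|\D_i^\theta)\le\theta^2/(2c)$. Put $b=1/2-\OPT\ge c$. The loss of $f$ on $\D_i^\theta$ is
\begin{align}
\OPT+(1-\theta)(\ell_i(f)-\OPT)+\theta b. \label{eq:noisy}
\end{align}

\vspace{2mm}
{\bf\noindent Correctness forces slack\ \ } Modify the instance by replacing any one of its distributions with $\D_i^\theta$. We claim that an output that is correct for both instances satisfies
\begin{align}
s_i(f)\ge c^2\theta/3. \label{eq:slack}
\end{align}
Let $\lambda=\theta b/(1+c/2)$. We first show that $f$ has loss at most $\OPT+\lambda+\eps$ on $\D_i^\theta$. If $u$ is reported, this loss is at most $u\le\OPT+\eps$. Otherwise we use condition (iii). Consider $(1-\lambda)g+\lambda h_i$, and let $\max_j\ell_j(g)$ tend to $\OPT$. In the limit, this mixture has loss at most $\OPT+\lambda$ on each original distribution. By Eq.~\eqref{eq:noisy}, it has loss at most $\OPT-\lambda c/2+\theta b=\OPT+\lambda$ on $\D_i^\theta$. So the optimum of the modified instance is at most $\OPT+\lambda$, as needed.

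Eq.~\eqref{eq:noisy} now gives $(1-\theta)(\ell_i(f)-\OPT)\le\eps-\lambda c/2$. Since $\theta\le1/2$ and $\lambda c/2\ge c^2\theta/3$, Eq.~\eqref{eq:slack} follows.

\vspace{2mm}
{\bf\noindent Every distribution is sampled\ \ } Let $\mE$ be the event that the output is correct for the given instance. On $\mE$ we have $s_i(f)\ge\eps$ for all $i$. Let $\bar s_i=\E[s_i(f)\mid\mE]$. These are the slacks, at level $\OPT+2\eps$, of a point of the set $K$ from Lemma \ref{lem:C}. Hence
\[
\sum_i\bar s_i^{\,-2}\ge\sC_{2\eps}\ge\sC_\eps/4,\qquad\text{and}\qquad\bar s_{i_0}\le2\eps\ \text{ for some }i_0 .
\]
Let $M_j$ be the expected number of samples from $\D_j$, and suppose $M_j<1/2$. Replace $\D_j$ by $\D_{i_0}^{1/2}$. With probability at least $1/2$ the learner never samples the $j$-th distribution, and then it behaves identically on both instances. So with probability at least $\frac12-\frac2{32}$, its output is correct for both. Eq.~\eqref{eq:slack} gives $\bar s_{i_0}\ge\frac7{16}\cdot\frac{c^2}6>2\eps$, a contradiction. Thus $M_j\ge1/2$ for all $j$.

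\vspace{2mm}
{\bf\noindent Counting samples\ \ } For each $i$, replace $\D_i$ by $\D_i^{\theta_i}$, where $\theta_i=\sqrt{c/(4M_i)}\le1/2$. In Lemma \ref{lem:com}, the sum of divergences is at most $1/8$. So the output is incorrect for the modified instance with probability at most $(1/8+\ln2)/\ln32<1/4$. It is therefore correct for both instances with probability at least $2/3$. By Eq.~\eqref{eq:slack}, $\bar s_i\ge\frac29c^2\theta_i$, that is, $M_i\ge c^5\bar s_i^{\,-2}/81$. Summing over $i$ and using Lemma \ref{lem:C},
\[
\sum_{i\in[k]}M_i\ge\frac{c^5}{324}\,\sC_\eps\ge\frac{c^5}{1296}\cdot\frac{k_\eps}{\eps^2}. \qedhere
\]
\end{proof}

\end{document}
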